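\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\VV}{\mathcal V}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{On the Sample Complexity of Privately Learning\\ Intersection-Closed Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private learning of intersection-closed concept classes over a finite domain $X$. This family contains axis-aligned rectangles, as well as the intersection closure of a recent counterexample to the log-star conjecture. Already at VC dimension two, the published upper bounds that cover the whole family grow at least linearly in $\log|X|$. We prove that every intersection-closed class of bounded VC dimension has a proper private learner with sample complexity $(\log|X|)^{o(1)}$. The same bound holds for private synthetic data, and for proper agnostic learning, for every class whose concepts are Boolean combinations of boundedly many members of such a class. The proof turns a short chain of nested hypotheses into a much longer one, in which every level can be reconstructed from many disjoint parts of the data.
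\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS} asks that the output of a computation be nearly insensitive to the record of any single participant. An observer of the output then learns little about that participant that could not have been learned had the record been different. The precise requirement is the following.

\begin{definition}[\cite{DMNS}]
Two datasets are \emph{neighbors} if one is obtained from the other by replacing one entry. An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\mathcal A(S)\in F]\le e^{\eps}\Pr[\mathcal A(S')\in F]+\delta$ for all neighbors $S,S'$ and all events $F$.
\end{definition}

Kasiviswanathan et al.~\cite{KLNRS} showed that every finite class $\HH$ can be learned privately from $O(\log|\HH|)$ examples. For a class of VC dimension $v$ over a domain $X$ this is $O(v\log|X|)$, whereas $O(v)$ examples suffice without privacy. When $\delta=0$ the extra factor is necessary, even for thresholds~\cite{FX}. When $\delta>0$ it has been nearly eliminated for several geometric classes, by arguments tailored to their geometry. The general picture is much less clear.

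\begin{question}\label{q:general}
At a fixed VC dimension, how fast must the sample complexity of private learning grow with the size of the domain?
\end{question}

We address this question for \emph{intersection-closed} classes, in which the intersection of two concepts is again a concept~\cite{HSW}. These are the classes to which the textbook learner for rectangles applies: return the smallest concept that contains the positive examples.

\subsection{Existing and New Results}

In this introduction we suppress the accuracy, confidence and privacy parameters. Thresholds require $\Omega(\log^*|X|)$ examples~\cite{BNSV,ALMM}. Sadigurschi and Stemmer~\cite{SS} learned $d$-dimensional rectangles from $\tilde O(d(\log^*|X|)^{1.5})$ examples, and Cohen et al.~\cite{CLNSS} improved this to $\tilde O(d\log^*|X|)$. Log-star bounds are also known for halfspaces and for all classes of VC dimension one~\cite{NTY,Yan}.

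For an arbitrary class, a line of work~\cite{BLM,GGKM,Lyu} culminating in that of Moran and Yan~\cite{MY} gives a bound nearly linear in the Littlestone dimension. That dimension can be of order $\log|X|$ at constant VC dimension. The private sample complexity has recently been characterized by new combinatorial parameters~\cite{DS,YDL}, which leaves the task of bounding these parameters in terms of $v$ and $|X|$.

Nissim, Stemmer and Tsfadia~\cite{NST} posed the dependence on the size of the class as an open problem. Stemmer and Tsfadia~\cite{ST} showed that it is not log-star in general: classes of VC dimension two can require $\Omega(\log\log\log|\HH|)$ examples. With another class of VC dimension two, they showed that the bound of~\cite{MY} is tight. In the latter class, among any three points accepted by a common concept, some two force the third. Its intersection closure therefore has VC dimension at most three. Thus intersection-closed classes can be hard to learn privately for reasons quite different from those behind the lower bound for thresholds.

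\begin{question}
Can every intersection-closed class of bounded VC dimension be learned privately from fewer examples than any fixed power of $\log|X|$?
\end{question}

We show that the answer is yes.

\begin{theorem}[informal]
Every intersection-closed class of bounded VC dimension over $X$ has a proper private learner with sample complexity $(\log|X|)^{o(1)}$. The same bound holds for private synthetic data and for proper agnostic learning, for every class whose concepts are Boolean combinations of boundedly many members of such a class.
\end{theorem}

The formal statements are Theorems~\ref{thm:main} and~\ref{thm:boolean}. After merging points that no concept distinguishes, an intersection-closed class has $|X|\le|\HH|+1$. Our bound is therefore also $(\log|\HH|)^{o(1)}$.

\subsection{Baseline Construction using Counting}

In an intersection-closed class of VC dimension $v$, the smallest concept containing a set of points is determined by $v$ of them. Remove $v$ such points from the positive examples and repeat, much as the algorithms of~\cite{SS,CLNSS} remove extreme points. This gives a chain of concepts $C_1\subseteq\dots\subseteq C_L$, determined by disjoint groups of examples. It suffices to output a concept between $C_1$ and $C_L$, so we face a version of the interior point problem of~\cite{BNSV}.

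An object can be released privately if it has a short description in terms of the examples, and keeps one however $\rho$ examples are deleted, where $\rho$ is somewhat larger than the length of the description. Let $K\approx\log|\HH|$. An interior point of this kind can be found as follows.
\begin{enumerate}[leftmargin=15pt]
\item Let $V_i$ be the set of concepts between $C_i$ and $C_{L+1-i}$.
\item Find $i$ with $|V_i|\le2|V_{i+\rho}|$. Such an index exists if $L\gg\rho K$.
\item Take the first member of $V_{i+\rho}$ in a public random order.
\end{enumerate}
This concept is among the first few members of each of $V_i,\dots,V_{i+\rho}$, so many disjoint groups of examples can name it cheaply. The method needs $K$ levels, and so it only recovers the bound $\log|X|$. Two natural improvements do not work.

\paragraph{Failed Attempt \#1.}
Restrict attention to a $1/G$ fraction of the indices, on which $\log|V_i|$ changes by only $K/G$, and recurse. This divides the number of usable examples by $G$ as well, and nothing is gained.

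\paragraph{Failed Attempt \#2.}
Use the majority vote of the concepts consistent with the data. If the vote is nearly unanimous at every point, then changing its outcome requires discarding almost all the voters, which can happen only a few times. Stability arguments for Littlestone classes~\cite{BLM,GGKM} exploit situations of this kind. However, nothing makes the vote nearly unanimous, and settling the contested points may reveal private information.

\subsection{Our Solution -- A Technical Overview}

We manufacture the missing levels. A \emph{window} is an interval of indices of the chain. We show that small groups of indices from far \emph{outside} a window can each compute a concept \emph{inside} it, with the help of a small random sample of the chain. The result depends on the group but not on the sample, and one sample serves many groups at once.

\begin{lemma}[informal]
For every $\eta>0$, a chain of length $L$ can be replaced by $G=K^{\Omega_\eta(1)}$ chains, one above the other, each of length at least $L/G^{\eta}$.
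\end{lemma}

A constant number of applications creates $K$ levels and loses only a factor $K^{O(\eta)}$ in length. The baseline then finishes the job.

The lemma is proved by induction on a local version of the VC dimension. Given one point that enters the chain inside the window, we add it to the lower sets of the window. This reduces the dimension, and induction supplies the desired concept. To find such a point, we repeatedly shrink a list that contains one. Put $H=K^\eta$.

\begin{lemma}[informal]
Suppose that a list of $2^\kappa$ points contains a point that enters the chain in a window. Then either a point entering in that window can be computed cheaply, or, for each of many subwindows, we can compute such a list of only $2^{\kappa/H}$ points.
\end{lemma}

Here we revive the second attempt, and settle contested points by consulting the concepts of a subwindow. If these concepts always agree, then the answers reveal nothing about any one of them, and the majority vote stabilizes. If they disagree, then the first batch of questions on which they disagree is the shorter list. The list can shrink at most $1/\eta$ times. We let the number of subwindows grow so quickly from step to step that, wherever the process stops, its last gain outweighs all earlier losses.

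\begin{remark}
\emph{Our result does not settle Question~\ref{q:general} for arbitrary VC classes, since both the reduction of the dimension and the formation of chains use closure under intersection. It concerns sample complexity only. The algorithm is not computationally efficient, and the constants are very large.}
\end{remark}

\section{Preliminaries}

\paragraph{Notations.}
Logarithms are to base two. We identify a concept with the set of points that it labels $1$. Every finite set carries a fixed order, to which the word ``first'' refers. An \emph{$(\alpha,\beta)$-PAC learner} for $\HH$ receives independent examples from any distribution, labeled by any target in $\HH$, and with probability at least $1-\beta$ returns a hypothesis of error at most $\alpha$. It is \emph{proper} if its output lies in $\HH$.

\paragraph{Closure systems.}
A \emph{closure system} is an intersection-closed class $\HH\subseteq2^X$ that contains $X$. Adjoining $X$ to an intersection-closed class raises its VC dimension by at most one. Members of $\HH$ are called \emph{closed}, and $\cl A$ is the smallest closed set containing $A$. A set $Y$ is \emph{independent} if $y\notin\cl{Y\setminus\{y\}}$ for all $y\in Y$.

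Suppose that $\HH$ has VC dimension at most $v$. An independent set $Y$ is shattered, since $\cl Z\cap Y=Z$ for $Z\subseteq Y$, so $|Y|\le v$. A \emph{basis} of $A$ is a minimal subset of $A$ with closure $\cl A$. It is independent, and so has at most $v$ points. A trace $h\cap U$ is determined by any of its bases, so $\HH$ has at most $(|U|+1)^v$ traces on a set $U$.

To \emph{peel} a list of sets, choose $v$ of them that together contain a basis of the union of the whole list, remove this group, and repeat. The closure of each group contains all the sets that remain after it. In particular, the closures of the groups decrease.

\paragraph{Descriptions.}
Fix a universal prefix-free programming language~\cite{LV}. Programs have free access to $X$, to $\HH$, and to the parameters $v,J,K$ introduced below. We use only two facts: at most $2^q$ programs have length at most $q$, and programs can be composed with constant overhead.

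\begin{definition}[Support]
A \emph{$q$-description} of an object $o$ in a sequence $S$ is a list of at most $q$ positions of $S$, together with a program of length at most $q$ that computes $o$ from the entries in those positions. The \emph{support} $\nu^q_S(o)$ is the least size of a set of positions that meets every $q$-description of $o$. It is $\infty$ if some $q$-description uses no position.
\end{definition}

Replacing or deleting one entry changes a finite support by at most one. In a sequence of length $n$ there are at most $(2n+2)^q$ possible $q$-descriptions, so at most this many objects have positive support.

\begin{theorem}[\cite{VC,BEHW}]\label{thm:vc}
Let $\HH$ have VC dimension at most $v$, and let $n\ge\frac{C}{\alpha}(v\log\frac1\alpha+\log\frac1\beta)$ for a suitable absolute constant $C$. With probability at least $1-\beta$ over $n$ independent examples, every $h\in\HH$ with empirical error at most $\alpha/10$ has error at most $\alpha$.
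\end{theorem}

\begin{theorem}[\cite{McD}]\label{thm:mcd}
Let $f$ be a function of at most $L$ independent variables that changes by at most one when one variable changes. Then each of the events $f\ge\mathbb Ef+t$ and $f\le\mathbb Ef-t$ has probability at most $e^{-2t^2/L}$.
\end{theorem}

\section{The Algorithm}

The learner selects a hypothesis that is accurate and has large support. The selection rule is a sparse form of the exponential mechanism~\cite{MT,BNS,GKM}. Stability under deletions is also the criterion behind the characterization in~\cite{DS}. The new part is the proof that a suitable hypothesis exists.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm} \texttt{SupportedConcept}

\textbf{Input:} a labeled sample $S$ of size $n$, and parameters $q,\alpha,\eps,\delta$.
\begin{enumerate}[leftmargin=18pt]
\item For $h\in\HH$, let $\mathrm{slack}_S(h)$ be $\alpha n/10$ minus the number of mistakes of $h$ on $S$.
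\item Let $u_S(h)=\min\{\nu^q_S(h),\ \mathrm{slack}_S(h)\}$ and $\omega_S(h)=\max\{e^{\eps u_S(h)/2}-1,\ 0\}$.
\item Let $M=(2n+2)^q$ and $\omega_S(\bot)=M/\delta$.
\item Draw an element of $\HH\cup\{\bot\}$ with probability proportional to $\omega_S$. Return it, replacing $\bot$ by a fixed member of $\HH$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{thm:main}
For every $v\in\mathbb N$ and $\gamma>0$ there is a constant $C$ with the following property. Let $\HH$ be a nonempty intersection-closed class of VC dimension at most $v$ over a finite domain $X$ with $|X|\ge2$, and let $\alpha,\beta,\eps,\delta\in(0,\frac12)$. For a suitable $q$, \texttt{SupportedConcept} is a proper, $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for $\HH$ whenever
\begin{equation}\label{eq:n}
n\ \ge\ C\cdot\frac{(\log|X|)^{\gamma}}{\alpha\eps}\cdot\log\frac1{\alpha\beta\eps\delta}.
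\end{equation}
\end{theorem}

The theorem follows from the next two lemmas, proved in Sections~\ref{sec:privacy} and~\ref{sec:utility}.

\begin{lemma}\label{lem:privacy}
The algorithm is $(\eps,\delta)$-differentially private. This remains true for any finite set of candidates in place of $\HH$, and any slack function that differs by at most one on neighbors.
\end{lemma}

\begin{lemma}\label{lem:utility}
For suitable $C$ and $q$, the algorithm is an $(\alpha,\beta)$-PAC learner whenever \eqref{eq:n} holds.
\end{lemma}

\section{Privacy Analysis}\label{sec:privacy}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Let $S,S'$ be neighbors and put $\theta=e^{\eps/2}\le2$. Their scores differ by at most one, so $\omega_S(h)+1\le\theta(\omega_{S'}(h)+1)$ for every candidate $h$. At most $M$ candidates have $\omega_S(h)>0$. Hence every set $F$ of outcomes satisfies
\[
\omega_S(F)\le\theta\,\omega_{S'}(F)+(\theta-1)M,
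\]
and likewise with $S$ and $S'$ exchanged. Let $Z_S=\omega_S(\HH)+M/\delta$ be the total weight. Then
$Z_{S'}\le\theta\,\omega_S(\HH)+(\theta-1)M+M/\delta\le\theta Z_S$, and therefore
\[
\frac{\omega_S(F)}{Z_S}\le\frac{\theta\,\omega_{S'}(F)}{Z_S}+\frac M{Z_S}\le e^{\eps}\,\frac{\omega_{S'}(F)}{Z_{S'}}+\delta.\qedhere
\]
\end{proof}

\section{Utility}\label{sec:utility}

Until the proof of Lemma~\ref{lem:utility}, $\HH$ is a closure system of VC dimension at most $v$, where $v$ is a power of two. Fix an integer $J\ge2$. Let $K\ge v\log(|X|+1)$ be such that $\log K$ is a multiple of $(4J)^J$, and such that $K$ is sufficiently large in terms of $v$ and $J$. We can take $K=O_{v,J}(\log|X|)$, and we have $|\HH|\le2^K$. Define the powers of two
\[
H=K^{1/J},\qquad G_j=H^{(4J)^{j-J}}\quad(1\le j\le J).
\]
Thus $G_J=H$. Since $G_j=G_{j-1}^{4J}$ and $K$ is large,
\begin{equation}\label{eq:growth}
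32v\cdot8^J\cdot G_1\cdots G_{j-1}\ \le\ G_j^{1/J}\qquad(1\le j\le J).
\end{equation}
We call a quantity \emph{small} if it is at most $H^c$, where $c$ depends on $v$ but \emph{not on $J$}. Functions of $v,J$ alone, and fixed powers of $\log K$, are at most $H$ because $K$ is large.

\subsection{Chains and Recoverable Objects}

\begin{definition}
A \emph{chain} is a sequence $A_1\subseteq\dots\subseteq A_L$ of subsets of $X$, not necessarily closed. We write $C_t=\cl{A_t}$. The \emph{rank} of the chain is the largest size of an independent subset of $A_L$. An \emph{interior point} is a closed set $h$ with $C_1\subseteq h\subseteq C_L$.
\end{definition}

\begin{definition}
Fix a chain. An object $o$ is \emph{recoverable from $d$ at cost $W$} if, with probability at least $1/2$ over independent uniform $t_1,\dots,t_W\in[L]$, some program of length at most $W$ computes $o$ from $(d,A_{t_1},\dots,A_{t_W})$. We omit $d$ when it is empty.
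\end{definition}

The program may depend on the chain and on the sample, but $o$ must not depend on the sample. The heart of the paper is the following statement.

\begin{theorem}\label{thm:chain}
Every chain has an interior point that is recoverable at small cost.
\end{theorem}

We first record how recoveries combine.

\begin{claim}\label{claim:basic}
Let $W$ be small.
\begin{enumerate}[label=(\roman*)]
\item Consider at most five intervals of $[L]$, each of length at least $L/H^7$. Draw $W$ independent uniform indices from each. If, with probability at least $1/2$, a program of length at most $W$ computes $o$ from $d$ and the sampled sets, then $o$ is recoverable from $d$ at small cost.
\item Let $o_i$ be recoverable from $d_i$ at cost at most $W$, for $i\le k$. With probability at least $1-k2^{-b}$, a single sample of $bW$ indices serves all of them: each $o_i$ is computed from $d_i$ and the sampled sets by a program of length $O(W+\log b)$.
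\item If each of $o_1,\dots,o_k$ is recoverable at cost at most $W$ from $d$ and its predecessors, then $o_k$ is recoverable from $d$ at cost $O(kW)$.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), use a separate block of $200WH^7$ samples for each interval. By Markov's inequality for the waiting time, a block hits its interval at least $2W$ times with probability at least $0.99$. When all blocks do so, we have two independent trials, and one of them succeeds with probability at least $3/4$. The program points to the samples of that trial. For (ii), split the sample into $b$ blocks, and point to a block that works for $o_i$. For (iii), apply (ii) with $b=k+1$ and concatenate the programs.
\end{proof}

The next two claims are proved in the appendix. The first is a standard substitute for a public random order. The second plays the role that global stability plays in~\cite{BLM}.

\begin{claim}[Thinning]\label{claim:thin}
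Let $\mathcal I$ be a family of subsets of a finite set $\Omega$, and let $s\ge1$. There is $R\subseteq\Omega$ such that $1\le|R\cap V|\le8\ln(4|\mathcal I|)\cdot|V|/s$ for every $V\in\mathcal I$ with $|V|\ge s$.
\end{claim}

We always use the first such $R$, so that it can be computed from $\Omega$, $\mathcal I$ and $s$.

\begin{claim}[Stable value]\label{claim:stable}
Let $\mathcal D$ be a distribution on a finite set $\Sigma$, let $B\ge1$, and let $m\ge B\log(8m)$. Let $F$ and $g$ be functions on the subsets of $\Sigma$ of size at most $m$. Assume that $F$ is nondecreasing with values in $[0,B]$, and that $g(T')=g(T)$ whenever $T'\subseteq T$ and $F(T)-F(T')<1$. Then there is a value $g^*$ such that, with probability at least $1/2$, a sample of $8m^2$ elements from $\mathcal D$ contains a nonempty set $T$ with $|T|\le m$ and $g(T)=g^*$.
\end{claim}

We prove Theorem~\ref{thm:chain} by induction on the rank $r\le v$, simultaneously for all closure systems on $X$ of VC dimension at most $v$. The exponent hidden in the word ``small'' grows at each of these at most $v$ steps. If $r=0$, then $A_L\subseteq\cl\emptyset$, and $\cl\emptyset$ is an interior point. From here to the end of Section~\ref{sec:finish}, we assume that $r\ge1$ and that the theorem holds for rank at most $r-1$.

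\subsection{Finding a Pivot}

In this subsection and the next, fix a chain of rank at most $r$ whose length $L\ge H^7$ is a power of two. We define a tree of intervals, called \emph{windows}. The root is $[L]$, at level $0$. Every window $w$ is cut into eight equal consecutive parts $w^1,\dots,w^8$. If $w$ has level $j-1<J$, its children are the $G_j$ equal consecutive intervals that partition $w^5$. By \eqref{eq:growth}, every window has length at least $L/H^2$.

\begin{definition}
A point $y\in A_L$ is a \emph{cut point} of $w$ if $y\in C_{\max w^2}\setminus C_{\min w^2}$. It is a \emph{pivot} of $w$ if $y\in C_{\max w}\setminus C_{\min w^2}$.
\end{definition}

Every cut point is a pivot. A pivot lets us invoke the induction hypothesis.

\begin{lemma}\label{lem:pivot}
If $y$ is a pivot of $w$, then some closed set $h$ with $C_{\min w}\subseteq h\subseteq C_{\max w}$ is recoverable from $y$ at small cost.
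\end{lemma}

\begin{proof}
Consider the chain $(A_t)_{t\in w^1}$ in the closure system $\HH_y=\{h\in\HH:y\in h\}$, in which the closure of $A$ is $\cl{A\cup\{y\}}$. Let $Y\subseteq A_{\max w^1}$ be independent in $\HH_y$. Then $z\notin\cl{(Y\setminus\{z\})\cup\{y\}}$ for all $z\in Y$. Also $y\notin\cl Y$, since $\cl Y\subseteq C_{\min w^2}$. Thus $Y\cup\{y\}\subseteq A_L$ is independent in $\HH$, and $|Y|\le r-1$.

By induction, this chain has an interior point $h\in\HH_y$ that is recoverable at small cost. It satisfies $C_{\min w}\subseteq h\subseteq\cl{A_{\max w^1}\cup\{y\}}\subseteq C_{\max w}$. Since $\HH_y$ can be computed from $y$, Claim~\ref{claim:basic}(i) completes the proof.
\end{proof}

For $0\le i<|w|/8$, the $i$th \emph{quadruple} of $w$ is
\[
(\min w^3+i,\ \ \max w^4-i,\ \ \min w^6+i,\ \ \max w^7-i).
\]
Different quadruples are disjoint. To recover an object from a collection of indices means to recover it from the corresponding sets $A_t$.

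\begin{lemma}\label{lem:shrink}
Let $w$ have level $j\ge1$ and put $\kappa=K/H^{j-1}$. Let $U\subseteq A_L$ contain a cut point of $w$ and satisfy $\log(|U|+1)\le\kappa$. Then one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item A pivot of $w$ is recoverable from $U$ at small cost.
\item We have $j<J$, and at least half of the quadruples of $w$ have the following property. For every child $w'$ of $w$, there is a set $U'\subseteq U$ that contains a cut point of $w'$, satisfies $\log(|U'|+1)\le\kappa/H$, and is recoverable at small cost from $U$ and the quadruple.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\kappa\le H^4$, a program can name a cut point by its position in $U$, and (a) holds. Assume that $\kappa>H^4$, which implies $j<J$. Let $\GG=\{h\cap U:h\in\HH\}$, so that $\log|\GG|\le\min\{v\kappa,K\}$, and let $Z_t=C_t\cap U\in\GG$. Put
\[
m=H^2,\qquad\sigma=\frac{\kappa}{4H},\qquad\Delta=\frac{|w|}{8H^4}\ \ge\ \frac L{H^7}.
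\]

\emph{Step 1: a short list of seeds.}
For $\mathbf t=(t_1,t_2,t_3,t_4)\in w^3\times w^4\times w^6\times w^7$, let
\[
V(\mathbf t)=\{(a,b)\in\GG^2:\ Z_{t_1}\subseteq a\subseteq Z_{t_2},\ \ Z_{t_3}\subseteq b\subseteq Z_{t_4}\},
\]
and let $V_i$ be this set for the $i$th quadruple. The sets $V_i$ are nonempty and decreasing. Call $i$ \emph{smooth} if $i+\Delta<|w|/8$ and $\log(|V_i|/|V_{i+\Delta}|)\le\kappa/(4H^3)$. These logarithms sum to at most $2v\kappa\Delta$. Hence at most $(8vH^3+1)\Delta\le|w|/16$ indices are not smooth.

Fix a smooth $i$, and let $s$ be the largest power of two with $s\le|V_{i+\Delta}|$. Apply Claim~\ref{claim:thin} with $\Omega=\GG^2$ and the family of all products of two inclusion intervals of $\GG$. This family has at most $2^{4K}$ members. The resulting set $R$ can be computed from $U$ and $O(\log K)$ bits. Call the members of $\Sigma=R\cap V_i$ \emph{seeds}. We have
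\begin{equation}\label{eq:seeds}
\log(|\Sigma|+1)\ \le\ \frac{\kappa}{4H^3}+O(\log K)\ \le\ \frac{\kappa}{2H^3}.
\end{equation}
Every seed $(a,b)$ satisfies $a\subseteq Z_t\subseteq b$ for all $t\in w^5$.

\emph{Step 2: settling contested points.}
Fix a child $w'$ of $w$, write $I=(w')^2$ for its second part, and let $c=Z_{\min I}$. A point $x\in U$ splits a nonempty family $\VV\subseteq\GG$ into two sides, according to whether a member contains $x$. Call $x$ \emph{contested} if both sides have more than $2^{-\sigma}|\VV|$ members. Call $\VV$ \emph{settled} if no point is contested.

We settle a family $\VV\ni c$ by batches of membership queries to $c$. To form a batch, start with $\VV'=\VV$. As long as $\VV'$ is not settled, add its first contested point to the batch and replace $\VV'$ by the larger side, breaking ties in a fixed way. Each step removes more than a $2^{-\sigma}$ fraction of $\VV'$, so the batch has at most $2^\sigma K$ points. It depends on $\VV$ alone.

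Query the batch, and keep the members of $\VV$ that agree with $c$ on it. If $c$ lay on the chosen side at every step, the result is the settled family $\VV'$. Otherwise the result lies in a discarded side, and has at most $|\VV|/2$ members. Repeating, we reach a settled family containing $c$ after at most $K+1$ batches.

For every $T\subseteq\Sigma$ with $|T|\le m$, in order of size, let $\VV(T)$ be the result of settling
\[
\{h\in\GG:\ a\subseteq h\subseteq b\text{ for all }(a,b)\in T\}\ \cap\ \bigcap_{T'\subsetneq T}\VV(T').
\]
All these families contain $c$. We process the sets $T$ of a given size in parallel, one batch each per round. There are at most $(m+1)(K+1)$ rounds. The set of points queried in a round is determined by $U$, $\Sigma$ and the answers in earlier rounds. By \eqref{eq:seeds}, its size is at most
\[
(|\Sigma|+1)^m\cdot2^\sigma K\ \le\ 2^{3\kappa/(4H)}K\ \le\ 2^{\kappa/H}-1.
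\]

\emph{Step 3: if a cut point of $w'$ is queried.}
Let $U'$ be the set queried in the first round in which this happens. No earlier query is a cut point of $w'$, so all the sets $Z_t$ with $t\in I$ agree with $c$ on the earlier queries. Therefore $U'$ can be computed from $U$, the $i$th quadruple and any one set $A_t$ with $t\in I$. The program needs only $O(\log K)$ bits, to specify $\kappa$, $s$ and the number of the round. By Claim~\ref{claim:basic}(i), $U'$ is as required in (b). If this case occurs for every smooth $i$ and every child $w'$, then (b) holds.

\emph{Step 4: if no cut point of $w'$ is queried.}
Suppose that this happens for some smooth $i$ and some child $w'$. Then every $Z_t$ with $t\in I$ gives the same answers as $c$ throughout. Computing $\VV(T)$ involves only subsets of $T$. So $\VV(T)$ can be computed from $U$, $\kappa$, $T$ and any one $A_t$ with $t\in I$.

Let $g(T)$ be the set of points that lie in more than half of the members of $\VV(T)$, and let
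\[
F(T)=\frac{\log(|\GG|/|\VV(T)|)}{\sigma-1}\ \in\ [0,8vH].
\]
The function $F$ is nondecreasing. Suppose that $T'\subseteq T$ and $F(T)-F(T')<1$. Then $\VV(T)\subseteq\VV(T')$ and $|\VV(T)|>2^{1-\sigma}|\VV(T')|$. At each point, the smaller side of the settled family $\VV(T')$ thus has fewer than $|\VV(T)|/2$ members. Hence $g(T)=g(T')$.

Draw $\mathbf t$ by taking each of its four coordinates, independently, from a uniformly random quadruple with index in $[i,i+\Delta)$. Then $V_{i+\Delta}\subseteq V(\mathbf t)\subseteq V_i$, so $R\cap V(\mathbf t)$ is a nonempty set of seeds. Let $\mathcal D$ be the distribution of its first member. Since $m\ge8vH\log(8m)$, Claim~\ref{claim:stable} provides a value $g^*$. With probability at least $1/2$, we can compute $g^*$ from $U$, one sample from $I$, and $8m^2$ samples from each of four intervals of length $\Delta$. The program specifies $\kappa$, $s$ and which draws form $T$. By Claim~\ref{claim:basic}(i), $g^*$ is recoverable from $U$ at small cost.

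Finally, $g^*=g(T)$ for a nonempty $T$, so $a\subseteq g^*\subseteq b$ for some seed $(a,b)$. Hence $Z_{\min w^3}\subseteq g^*\subseteq Z_{\max w^7}$. In particular, $g^*$ contains the cut point of $w$ that lies in $U$, so $g^*\not\subseteq C_{\min w^2}$. Since $C_{\min w^2}$ is closed, the first basis of $g^*$ has a point outside it. That point is a pivot of $w$, and naming it within the basis takes $O(v)$ bits. Thus (a) holds.
\end{proof}

\subsection{Refining a Chain}

\begin{lemma}\label{lem:refine}
There are $G\in\{G_1,\dots,G_J\}$ and $G$ \emph{derived chains} with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Each has rank at most $r$, and its length is a power of two that is at least $L/G^{1/J}$.
\item Listed chain after chain, the closures of their members increase, and lie between $C_1$ and $C_L$.
\item Each member has a \emph{core}: a set of at most $5vJ$ indices in $[L]$ from which it is recoverable at small cost. Within one derived chain, every index lies in at most two cores.
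\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a window of level $j\ge1$ with parent $p$.
\begin{itemize}[leftmargin=15pt]
\item Call $w$ \emph{solved} if there are $|p|/32$ disjoint sets of at most $4J$ indices, from each of which some closed set between $C_{\min w}$ and $C_{\max w}$ is recoverable at small cost.
\item Call $w$ \emph{prepared} if there are $|p|/16$ disjoint sets of at most $4j$ indices outside $w$, from each of which a set $U$ satisfying the hypothesis of Lemma~\ref{lem:shrink} for $w$ is obtained by at most $j$ successive recoveries, each at the cost given in that lemma.
\end{itemize}

Every window $w$ of level $1$ is solved or prepared. Indeed, if $C_{\min w^2}=C_{\max w^2}$, then this closed set is recovered from one sample in $w^2$, and $w$ is solved. Otherwise $A_{\max w^2}$ contains a cut point of $w$. Then $w$ is prepared by the singletons $\{b\}$ with $b>7L/8$, taking $U=A_b$.

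Next, if $w$ is prepared, then either $w$ is solved, or $j<J$ and all its children are prepared. To see this, apply Lemma~\ref{lem:shrink} to each of the $|p|/16$ sets $U$. If (a) holds for at least half of them, then $w$ is solved, by Lemma~\ref{lem:pivot} and Claim~\ref{claim:basic}(iii). Composing $O(J)$ recoveries multiplies the cost by only $O(J)$, so it stays small. Otherwise (b) holds for at least $|p|/32\ge|w|/16$ of the index sets, and each of these has at least $|w|/16$ suitable quadruples. Take $|w|/16$ of these index sets, and greedily add a different suitable quadruple to each. The enlarged sets are disjoint, avoid $w^5$, and prepare every child of $w$.

Descend from the root, moving to an unsolved child whenever there is one. Every window visited after the root is prepared, and so has level less than $J$. We therefore stop at a window $p$, of some level $j-1<J$, all of whose $G=G_j$ children are solved.

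Fix a child $w$ of $p$, and peel its $|p|/32$ closed sets. In reverse order, the closures of the groups form a sequence
\[
C_{\min w}\subseteq E_1\subseteq\dots\subseteq E_{L'}\subseteq C_{\max w},\qquad L'=\frac{|p|}{32v}.
\]
The derived chain of $w$ is $A'_t=E_t\cap A_{7L/8+t}$, for $t\le L'$. These sets increase and lie in $A_L$, so the rank is at most $r$. Also $L/L'=32v\cdot8^{j-1}G_1\cdots G_{j-1}\le G^{1/J}$ by \eqref{eq:growth}. This proves (i). Each $A'_t$ contains $A_{\min w}$ and lies in $C_{\max w}$, which gives (ii). The core of $A'_t$ consists of the $v$ index sets behind $E_t$ and the index $7L/8+t$. Claim~\ref{claim:basic}(iii) gives (iii).
\end{proof}

\subsection{Completing the Induction}\label{sec:finish}

\begin{lemma}\label{lem:support}
There is a small $Q$, independent of $L$, with the following property. Every chain $S=(A_1,\dots,A_L)$ of rank at most $r$, whose length $L\ge H^9$ is a power of two, has an interior point $h$ with $\nu^Q_S(h)\ge L/Q$.
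\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:refine} to the chain, then to its derived chains, and so on. Stop along a branch as soon as the product of its values of $G$ reaches $4K$. This product is less than $4KH$, so every chain in the resulting tree has length at least
\[
L/(4KH)^{1/J}\ \ge\ L/H^2\ \ge\ H^7.
\]
Thus every application of the lemma is legitimate. Since $G\ge G_1$, the depth of the tree is at most some $D$ that depends only on $J$. A uniformly random descent reaches each leaf with probability at most $1/(4K)$, so there are $N\ge4K$ leaves. Number them in increasing order.

\emph{Choosing $h$.}
Let $E_i^-$ and $E_i^+$ be the closures of the first and last members of leaf $i$. Then $E_i^+\subseteq E_{i+1}^-$. For $i\le2K$, let $V_i$ be the set of closed sets between $E_i^-$ and $E_{N+1-i}^+$. These sets are nonempty and decreasing, and $|V_1|\le2^K$. So $|V_i|\le2|V_{i+1}|$ for some $i<2K$.

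Let $s$ be the largest power of two with $s\le|V_{i+1}|$. Apply Claim~\ref{claim:thin} to the inclusion intervals of $\HH$, and fix $h\in R\cap V_{i+1}$. It is an interior point. Let $A$ and $A'$ be any members of leaves $i$ and $N+1-i$. The interval $V$ between $\cl A$ and $\cl{A'}$ satisfies $V_{i+1}\subseteq V\subseteq V_i$. Hence $h\in R\cap V$ and $|R\cap V|=O(K)$, so a program of length $O(\log K)$ computes $h$ from $A$ and $A'$.

\emph{Describing a member of a leaf.}
Let $W\ge H$ be a small bound on the costs in Lemma~\ref{lem:refine}, and put $W'=W\log^2K$. Number the chains on the path from the root to the leaf $0,1,\dots,e$, where $e\le D$. We choose a random set $S_k$ of indices of chain $k$, working backwards. The set $S_e$ consists of one uniform index. The set $S_k$ consists of the cores of the members indexed by $S_{k+1}$, together with a \emph{single} fresh sample of $W'$ indices.

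Let $\pi_k$ be the largest probability with which a given index lies in $S_k$. Then
\[
|S_k|\le5vJ\,|S_{k+1}|+W',\qquad \pi_k\le2\pi_{k+1}+W'H^2/L,\qquad \pi_e\le H^2/L.
\]
Hence $|S_k|\le(6vJ)^DW'$ and $L\pi_0\le2^{D+1}W'H^2$. Both bounds are small, since the factors involving $D$ depend only on $v$ and $J$.

By Claim~\ref{claim:basic}(ii), except with probability $|S_{k+1}|2^{-\log^2K}\le1/(8D)$, the fresh sample serves all the members indexed by $S_{k+1}$. Each of them is then computed from the sets indexed by $S_k$ by a program of length $O(W)$, including pointers to its core. If this happens for every $k$, then a member of the leaf is computed from the sets indexed by $S_0$ by a program of length $O(W\sum_k|S_k|)$, which is small.

Do this for both leaves. With probability at least $3/4$ we obtain a $Q$-description of $h$, where $Q$ is small. Enlarge $Q$ so that $Q\ge2^{D+4}W'H^2$. Then a fixed set of fewer than $L/Q$ indices meets the chosen indices with probability at most $1/4$. So some $Q$-description of $h$ avoids it.
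\end{proof}

It remains to pass from large support to recoverability. We use a union bound of the kind familiar from sample compression.

\begin{proof}[Proof of Theorem~\ref{thm:chain} for rank $r$]
Take any chain of rank at most $r$. We may assume that $Q\ge H^3$. Let $L$ be the power of two in $[Q^4,2Q^4)$, and let $S$ consist of $L$ independent uniform members of the chain. After sorting, $S$ is a chain of rank at most $r$, and its interior points are interior points of the original chain. By Lemma~\ref{lem:support}, there is always an interior point $h$ with $\nu^Q_S(h)\ge L/Q$.

Suppose that every fixed interior point $h$ has $\Pr[\nu_S^Q(h)=0]>1/2$. Fix a list of at most $Q$ positions and a program of length at most $Q$. Condition on the entries in those positions, and suppose that the program then outputs an interior point $h$. Let $S'$ consist of the other entries, which are still independent and uniform.

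We have $\Pr[\nu^Q_{S'}(h)=0]>1/2$, so Theorem~\ref{thm:mcd} gives $\mathbb E\,\nu^Q_{S'}(h)\le\sqrt L$. If $\nu_S^Q(h)\ge L/Q$, then
\[
\nu^Q_{S'}(h)\ \ge\ L/Q-Q\ \ge\ \sqrt L+L/(2Q).
\]
By Theorem~\ref{thm:mcd} again, this has probability at most $e^{-L/(2Q^2)}\le e^{-Q^2/2}$. There are at most $(2L+2)^Q<e^{Q^2/2}$ choices of positions and program. So, with positive probability, no interior point has support at least $L/Q$. This is a contradiction.

Hence some fixed interior point has a $Q$-description in $S$ with probability at least $1/2$. Adding pointers to the positions used shows that it is recoverable at cost $L$, which is small.
\end{proof}

\subsection{From Chains to Samples}

\begin{lemma}\label{lem:data}
There is a small $q$ with the following property. For every sequence $S$ of points and every integer $1\le\ell\le|S|/(2v)$, there is a closed set $h$ with $\nu^q_S(h)\ge\ell/q$ that misses at most $2v\ell$ entries of $S$. Moreover, $h$ is contained in every closed set that misses fewer than $\ell$ entries.
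\end{lemma}

\begin{proof}
Peel the entries of $S$ into groups $B_1,B_2,\dots$, and apply Theorem~\ref{thm:chain} to the chain $\cl{B_{2\ell}}\subseteq\dots\subseteq\cl{B_{\ell+1}}$. Let $h$ be the resulting interior point, and $W$ its cost. Since $h\supseteq\cl{B_{2\ell}}$, it misses at most $2v\ell$ entries. A closed set that misses fewer than $\ell$ entries contains one of $B_1,\dots,B_\ell$, and hence contains $h$.

Fix fewer than $\ell/(2W)$ positions. A sample of $W$ members of the chain uses one of them with probability less than $1/2$. So some sample avoids these positions and yields $h$. This proves the lemma with $q=O(vW)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Adjoin $X$ to $\HH$ for the analysis, and increase $v$ to a power of two that bounds the new VC dimension. Take $q=K^{c/J}$ large enough for Lemma~\ref{lem:data}, where the integer $c\ge1$ depends only on $v$. Choose $J\ge3c/\gamma$, so that $q^3=O_{v,\gamma}((\log|X|)^\gamma)$. Put $\ell=\lfloor\alpha n/(40v)\rfloor$.

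If $S$ has at least $2v\ell$ positive examples, apply Lemma~\ref{lem:data} to them to obtain $h$. Otherwise let $h=\cl\emptyset$, which has infinite support. In both cases $h$ is contained in the target. So it belongs to the original class, and it makes at most $2v\ell\le\alpha n/20$ mistakes. Hence $u_S(h)\ge\ell/q$, and
\[
\Pr[\bot]\ \le\ \frac M\delta\,e^{-\eps\ell/(2q)}.
\]
As $\ln M=q\ln(2n+2)$, this is at most $\beta/2$ once $n$ exceeds a suitable constant times $\frac{vq^2}{\alpha\eps}\log\frac{vq}{\alpha\beta\eps\delta}$. That condition follows from \eqref{eq:n}. Every outcome other than $\bot$ has positive slack, and so has empirical error below $\alpha/10$. Theorem~\ref{thm:vc}, with failure probability $\beta/2$, completes the proof.
\end{proof}

\section{Boolean Combinations and Synthetic Data}

For a dataset $S$ and a set $f$, let $S(f)$ be the fraction of entries of $S$ that lie in $f$. A dataset $S'$ is \emph{$\alpha$-accurate for $S$ on $\FF$} if $|S(f)-S'(f)|\le\alpha$ for all $f\in\FF$.

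\begin{theorem}\label{thm:boolean}
For all $v,k\in\mathbb N$ and $\alpha,\gamma>0$ there is a constant $C$ with the following property. Let $\HH,X,\beta,\eps,\delta$ be as in Theorem~\ref{thm:main}, and let every member of $\FF$ be a Boolean combination of $k$ members of $\HH$. There is an $(\eps,\delta)$-differentially private algorithm that, given a dataset $S$ of size
\[
n\ \ge\ C\cdot\frac{(\log|X|)^\gamma}{\eps}\cdot\log\frac1{\beta\eps\delta},
\]
returns with probability at least $1-\beta$ a dataset that is $\alpha$-accurate for $S$ on $\FF$. With the same sample size, $\FF$ has a proper private agnostic learner with excess error $\alpha$ and failure probability $\beta$.
\end{theorem}

\begin{proof}
Adjoin $X$ to $\HH$, and choose $v$ and $q$ as in the last proof. Here ``bounded'' and all asymptotic notation allow dependence on $v,k,\alpha$, and all accuracy parameters are rational. Call an object \emph{sturdy in $S$} if it has support $\Omega(n/q)$ with respect to $O(q)$-descriptions. Anything computed by a bounded program from boundedly many sturdy objects is sturdy. An object that is sturdy in a subsequence of length $\Omega(n)$ is sturdy in $S$. By Sauer's lemma, all the families below have bounded VC dimension. We use two observations.

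\emph{(A) Hitting sets give synthetic data.} Let $\FF'$ have bounded VC dimension. Suppose that a sturdy set $N$ of bounded size meets every difference $f\setminus f'$ of members of $\FF'$ with $S(f\setminus f')\ge\theta$. Then some sturdy dataset of bounded size is $4\theta$-accurate for $S$ on $\FF'$. (The set $N$ plays the role of the public data in~\cite{BCMNUW}.)

Indeed, for each trace on $N$, take the first member of $\FF'$ with that trace. Write the values of $S$ on these representatives into the program, rounded down to multiples of $\theta$. The program finds the first dataset $S''$, in order of size, that has the same rounded values and for which $N$ has the same hitting property. One exists, since $S$ qualifies. Under both $S$ and $S''$, the value of each $f$ is within $\theta$ of that of its representative. So $S''$ is $3\theta$-accurate. By uniform convergence~\cite{VC}, some dataset of bounded size is $\theta$-accurate for $S''$, and the program returns the first one.

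\emph{(B) Representatives.} Fix $\theta,\mu>0$ and a family of bounded VC dimension whose members all have $S$-measure at least $\mu$. It has boundedly many \emph{representatives} $P$ such that every member contains all but a $\theta$ fraction of $S\cap P$, for some $P$. Indeed, take a maximal subfamily whose symmetric differences have measure more than $\theta\mu$. It has bounded size by Haussler's packing bound~\cite{Haussler}.

We first treat $\HH$. Apply (B) with $\theta=1/(8v)$ to the differences $h\setminus h'$ of measure at least $\mu$. For each representative $P$, apply Lemma~\ref{lem:data} to $S\cap P$ with $\ell=\lfloor|S\cap P|/(4v)\rfloor$, obtaining a sturdy closed set $g_P$. Suppose that $P$ represents $h\setminus h'$. Then $h$ misses fewer than $\ell$ entries of $S\cap P$, so $g_P\subseteq h$. Also $g_P$ contains at least half of these entries, so $g_P\not\subseteq h'$. Hence the first basis of $g_P$ meets $h\setminus h'$. Apply (A) to the union of these bases. Since $\mu$ was arbitrary, every sufficiently large dataset has sturdy synthetic data for $\HH$, of bounded size, at any fixed accuracy.

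Now consider $\FF$. An \emph{atom} is an intersection of $2k$ sets, each a member of $\HH$ or the complement of one. A difference of two members of $\FF$ with measure at least $\alpha/8$ contains an atom of measure at least $\mu=\alpha/(8\cdot4^k)$. Apply (B) to these atoms with $\theta=1/(8k)$. For each representative $P$, take a sturdy dataset $S_P$ of bounded size that is $\theta$-accurate for $S\cap P$ on $\HH$. If $P$ represents an atom, each of the $2k$ sets defining the atom has $S_P$-measure at least $1-2\theta$. So $S_P$ meets the atom. Applying (A) to the union of the datasets $S_P$ gives a sturdy dataset of bounded size that is $(\alpha/2)$-accurate on $\FF$.

Run \texttt{SupportedConcept} with $O(q)$-descriptions, with the datasets $S'$ of this bounded size as candidates, and with
\[
\mathrm{slack}_S(S')=n\Big(\alpha-\max_{f\in\FF}|S(f)-S'(f)|\Big).
\]
It is private by Lemma~\ref{lem:privacy}. Some candidate has score $\Omega(n/q)$, so $\Pr[\bot]\le\beta$ as before. Every other outcome is $\alpha$-accurate.

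For agnostic learning, consider the error sets $\{(x,y):f(x)\ne y\}$ for $f\in\FF$. They are Boolean combinations of $k+1$ members of the class $\{h\times\{0,1\},\ h\times\{1\}:h\in\HH\}$, which is intersection-closed and has bounded VC dimension. Release $(\alpha/4)$-accurate synthetic data for the error sets, and return the member of $\FF$ with the least synthetic error. By uniform convergence at accuracy $\alpha/4$, its excess error is at most $\alpha$. Each of the two steps is run with failure probability $\beta/2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
\bibitem{BCMNUW} R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman and Z. S. Wu. Private query release assisted by public data. ICML, 2020.
\bibitem{BNS} A. Beimel, K. Nissim and U. Stemmer. Private learning and sanitization: pure vs.\ approximate differential privacy. APPROX-RANDOM, 2013.
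\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. J. ACM, 1989.
\bibitem{BLM} M. Bun, R. Livni and S. Moran. An equivalence between private classification and online prediction. FOCS, 2020.
\bibitem{BNSV} M. Bun, K. Nissim, U. Stemmer and S. Vadhan. Differentially private release and learning of threshold functions. FOCS, 2015.
\bibitem{CLNSS} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os and U. Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. STOC, 2023.
\bibitem{DS} P. Dharangutte and A. Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{FX} V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput., 2015.
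\bibitem{GGKM} B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC, 2021.
\bibitem{GKM} B. Ghazi, R. Kumar and P. Manurangsi. Differentially private clustering: tight approximation ratios. NeurIPS, 2020.
\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory Ser. A, 1995.
\bibitem{HSW} D. Helmbold, R. Sloan and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. Machine Learning, 1990.
\bibitem{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? SIAM J. Comput., 2011.
\bibitem{LV} M. Li and P. Vit\'anyi. \emph{An Introduction to Kolmogorov Complexity and Its Applications}. Springer, 2008.
\bibitem{Lyu} X. Lyu. Private learning of Littlestone classes, revisited. arXiv:2510.00076.
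\bibitem{McD} C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
\bibitem{MT} F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{MY} S. Moran and C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
\bibitem{NST} K. Nissim, U. Stemmer and E. Tsfadia. Does differential privacy make PAC learning much harder? COLT open problem, 2026.
\bibitem{NTY} K. Nissim, E. Tsfadia and C. Yan. Differentially private quasi-concave optimization: bypassing the lower bound and application to geometric problems. Preprint, 2025.
\bibitem{SS} M. Sadigurschi and U. Stemmer. On the sample complexity of privately learning axis-aligned rectangles. NeurIPS, 2021.
\bibitem{ST} U. Stemmer and E. Tsfadia. Refuting the log-star conjecture for private learning. arXiv:2611.39890.
\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.
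\bibitem{Yan} C. Yan. An \~Optimal differentially private PAC learner for concept classes with VC dimension 1. arXiv:2505.06581.
\bibitem{YDL} H. Yu, B. Deng and X. Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
\end{thebibliography}

\appendix
\section{Proofs of Claims~\ref{claim:thin} and~\ref{claim:stable}}

\begin{proof}[Proof of Claim~\ref{claim:thin}]
Put $p=4\ln(4|\mathcal I|)/s$. If $p\ge1$, take $R=\Omega$. Otherwise include each element in $R$ independently with probability $p$. Let $|V|\ge s$ and $\mu=p|V|\ge4\ln(4|\mathcal I|)$. By the Chernoff bound, $|R\cap V|$ is zero or exceeds $2\mu$ with probability at most $e^{-\mu}+e^{-\mu/3}<1/|\mathcal I|$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:stable}]
We apply $F$ and $g$ to a tuple by applying them to its set of entries, and write $T_{-i}$ for the tuple $T$ without its $i$th coordinate. Give a $k$-tuple the mass $\mathcal D^k(T)\,(8m)^{-F(T)}$, and let $\Phi_k$ be the total mass of all $k$-tuples. Then $\Phi_0\le1$ and $\Phi_m\ge(8m)^{-B}\ge2^{-m}$. Fix $1\le k\le m$ with $\Phi_k\ge\Phi_{k-1}/2$. We discard $k$-tuples in two stages.

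First, discard every $T$ for which $F(T)-F(T_{-i})\ge1$ for some $i$. For each $i$, these tuples have mass at most $\Phi_{k-1}/(8m)$. So this stage removes mass at most $\Phi_{k-1}/8$.

Second, repeat the following step for as long as possible. Choose a coordinate $i$ and values for all the other coordinates, such that the values of coordinate $i$ that complete them to a surviving tuple form a nonempty set of $\mathcal D$-measure less than $1/(4k)$. Discard all these completions. Each choice is used at most once, and $F(T)\ge F(T_{-i})$. So this stage removes mass at most $k\cdot\Phi_{k-1}/(4k)=\Phi_{k-1}/4$.

Since $\Phi_k\ge\Phi_{k-1}/2$, some tuple $T^*$ survives. Put $g^*=g(T^*)$. If two surviving tuples $T,T'$ differ only in coordinate $i$, then $g(T)=g(T_{-i})=g(T')$, by the first stage. By the second stage, replacing any given coordinate of a surviving tuple by a draw from $\mathcal D$ gives a surviving tuple with probability at least $1/(4k)$.

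Start from $T^*$ and read the sample in order. Replace the first coordinate by the first draw that keeps the tuple surviving, then do the same for the second coordinate, and so on. This uses at most $4k^2$ draws in expectation, so it ends within $8m^2$ draws with probability at least $1/2$. The final tuple consists of sampled elements, and its value under $g$ is $g^*$.
\end{proof}

\end{document}
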